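# A square-summability threshold for subcritical time rescalings of a primal-dual system with vanishing damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hulett and Nguyen studied a second-order primal-dual system for linearly constrained convex minimization, with damping $\alpha/t$, extrapolation $\theta t$ and time rescaling $\delta(t)$. Their results rest on the pointwise bound $t\dot\delta/\delta\le 1/\theta-2$. We determine how far this bound can be violated when $1/(\alpha-1)<\theta<1/2$ and $\delta$ is nondecreasing, sufficiently regular, and has upper growth index below $1/\theta-2$. Let $d_j$ be the total violation on $[e^j,e^{j+1}]$. The trajectories of all solvable Hilbert space problems with Lipschitz gradient are bounded if and only if $\sum d_j^2<\infty$. In that case they converge weakly, and the primal-dual gap, the feasibility measure and the objective error are $o(1/(t^2\delta(t)))$. Otherwise there is an infinite-dimensional problem on which the multiplier tends to infinity and none of these three quantities is $\mathcal O(1/(t^2\delta(t)))$. The worst-case loss is exponential in $\sum_{j\le\log t}d_j^2$. In particular, an increasing rescaling asymptotic to an admissible power can cause polynomial blow-up.

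**Key words.** Primal-dual dynamical system, time rescaling, vanishing damping, lower bound, convex interpolation, trajectory convergence

**AMS subject classification.** 37N40, 46N10, 65K10, 90C25

## 1 Introduction

### 1.1 Problem statement and motivation

Consider the problem
$$\min f(x)\quad\text{subject to}\quad Ax=b. \tag{1.1}$$
Here $\mathcal X,\mathcal Y$ are real Hilbert spaces, $f:\mathcal X\to\mathbb R$ is convex and continuously differentiable, $A:\mathcal X\to\mathcal Y$ is bounded and linear, and $b\in\mathcal Y$. The set $\mathbb S$ of primal-dual solutions is always assumed nonempty.

Zeng, Lei and Chen [15] and Boţ and Nguyen [5] adapted the vanishing damping dynamics of Su, Boyd and Candès [12] to (1.1). Multiplying the forces by a function $\delta(t)$ accelerates such systems, both without constraints [2] and with them [1, 7]. For the rescaled system, recalled in (2.1), Hulett and Nguyen [9] proved rates $\mathcal O(1/(t^2\delta(t)))$ under the growth condition
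$$\sup_{t\ge t_0}\frac{t\dot\delta(t)}{\delta(t)}\le\frac1\theta-2. \tag{1.2}$$
They obtained weak convergence when the parameter inequalities are strict, $\delta$ is nondecreasing and $\nabla f$ is Lipschitz. In finite dimension, He, Huang, Xiao and Fang [8] have since removed the Lipschitz assumption and proved little-$o$ rates. He [6] has treated inequality constraints, again under a condition of the form (1.2).

The rates involve only the size of $\delta$, whereas (1.2) restricts its derivative at every instant. It is natural to ask whether the restriction is needed. Divergence is known when $\delta$ is too large: after a change of time, the counterexamples for subcritical damping in [16, 17] concern $A=0$ and $\delta=t^n$ with $n>\alpha-3$. They say nothing about rescalings of admissible size.

We measure the violation of (1.2) by
$$d_j:=\int_{e^j}^{e^{j+1}}\Big[\frac{t\dot\delta(t)}{\delta(t)}-\frac1\theta+2\Big]_+\frac{dt}t,\qquad \Sigma(t):=\sum_{j_0\le j\le\log t}d_j^2, \tag{1.3}$$
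where $j_0\ge\max\{1,\log t_0\}$ is a fixed integer. Integrating the usual energy inequality, as in [1, Section 3.3], loses the factor $\exp\sum_{j\le\log t}d_j$. We show that the correct exponent is quadratic in the $d_j$.

Let $1/(\alpha-1)<\theta<1/2$. Let $\delta$ be nondecreasing, with $t\dot\delta/\delta$ bounded and with upper growth index below $1/\theta-2$ (Assumption 1).

- On every problem the rates of [9] hold up to a factor $e^{C\Sigma(t)}$. If $\sum d_j^2<\infty$, they hold in little-$o$ form, and the trajectory converges weakly when $\nabla f$ is Lipschitz (Theorems 3.3 and 4.1).
- Suppose that $\sum d_j^2=\infty$ and that the higher derivatives of $\delta$ satisfy mild bounds (Assumption 2). Then on some infinite-dimensional problem with Lipschitz gradient the multiplier grows at least like $e^{c\Sigma(t)}$. Along a sequence of times, the rates for the gap, feasibility, objective and velocity all fail by this factor (Theorem 5.1).

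Under these assumptions, $\sum d_j^2<\infty$ is therefore necessary and sufficient. To our knowledge, both directions are new.

### 1.2 Notation and a preliminary result

Product spaces carry the Hilbert product norm. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\alpha,\theta,\delta$.

We use the following extension theorem of Azagra, Le Gruyer and Mudarra [3]. For finite sets see also [14].

**Theorem 1.1.** *Let $D$ be a subset of a Hilbert space $\mathcal H$. Suppose that $\Phi:D\to\mathbb R$ and $p:D\to\mathcal H$ satisfy*
$$\Phi(\tilde x)-\Phi(x)-\langle p(x),\tilde x-x\rangle\ge\tfrac12\|p(\tilde x)-p(x)\|^2\qquad\forall x,\tilde x\in D.$$
*Then $\Phi$ extends to a convex function on $\mathcal H$ whose gradient is $1$-Lipschitz and equals $p$ on $D$.*

## 2 The primal-dual dynamical approach

### 2.1 The system with time rescaling

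Let $f_*$ be the optimal value of (1.1). For $\beta\ge0$ set
$$\mathcal L(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle,\qquad \mathcal L_\beta(x,\lambda)=\mathcal L(x,\lambda)+\tfrac\beta2\|Ax-b\|^2 .$$
The system of [9], posed for $t\ge t_0>0$, is
$$\begin{cases}\ddot x+\dfrac\alpha t\dot x+\delta(t)\nabla_x\mathcal L_\beta(x,\lambda+\theta t\dot\lambda)=0,\\[6pt] \ddot\lambda+\dfrac\alpha t\dot\lambda-\delta(t)\nabla_\lambda\mathcal L_\beta(x+\theta t\dot x,\lambda)=0.\end{cases}\tag{2.1}$$
If $\nabla f$ is Lipschitz, the associated first-order system is Lipschitz in the state, uniformly on compact time intervals. Data prescribed at any one time then determine a unique solution on all of $[t_0,\infty)$.

### 2.2 Formulation in logarithmic time

Fix $(x_*,\lambda_*)\in\mathbb S$. In the lemmas and proofs we use the time $s=\log t\ge s_0:=\log t_0$ and denote $d/ds$ by a prime. There, $z=(x,\lambda)$ stands for the trajectory minus $(x_*,\lambda_*)$. Put
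$$\gamma=\alpha-1,\quad q=\frac1\theta,\quad \xi=\gamma-q,\quad w=\theta t^2\delta(t),\quad k=\frac{t\dot\delta(t)}{\delta(t)}-q+2 .$$
Then $w'=(q+k)w$ and $d_j=\int_j^{j+1}k_+\,ds$. Condition (1.2) says that $k\le0$.

The function $F(x):=q(\mathcal L_\beta(x_*+x,\lambda_*)-f_*)$ is convex and nonnegative, and $F(0)=0$. With $\rho:=wAx$, system (2.1) becomes
$$x''+\gamma x'+w\nabla F(x)+wA^*(\lambda'+q\lambda)=0, \tag{2.2}$$
$$\lambda''+\gamma\lambda'=wA(x'+qx)=\rho'-k\rho. \tag{2.3}$$

## 3 Convergence rates without the pointwise growth condition

The following assumption is in force from now on.

> **Assumption 1.** We have $\alpha>3$, $\beta\ge0$ and $\frac1{\alpha-1}<\theta<\frac12$. The function $\delta>0$ is continuously differentiable and nondecreasing, and $t\dot\delta/\delta$ is bounded. There are $n<\frac1\theta-2$ and $C_0\ge1$ such that
> $$\delta(\tilde t)\le C_0(\tilde t/t)^n\,\delta(t)\qquad\forall\,\tilde t\ge t\ge t_0 .$$

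The case $C_0=1$ is exactly the hypothesis on the parameters and on $\delta$ in [9, Assumption 2]. In general, $\xi>0$, the function $k$ is bounded, $w'\ge2w$, and
$$\int_\sigma^sk\le\log C_0-c_0(s-\sigma)\quad\text{for } s\ge\sigma,\qquad c_0:=q-2-n>0. \tag{3.1}$$

### 3.1 The energy function

We use the energy of [5, 9], centered at an arbitrary point $\bar z=(\bar x,\bar\lambda)$. Define
$$G_{\bar z}(x)=F(x)-F(\bar x)+q\langle\bar\lambda,A(x-\bar x)\rangle,\qquad V=(V_x,V_\lambda)=z'+q(z-\bar z),$$
$$Q_{\bar z}=\tfrac12\|V\|^2+\tfrac{q\xi}2\|z-\bar z\|^2,\qquad E_{\bar z}=wG_{\bar z}(x)+Q_{\bar z}.$$
For $\bar z=0$ we write $E=P+Q$, where $P=wF(x)\ge0$.

**Lemma 3.1.** *Every solution satisfies*
$$wG_{\bar z}(x)\le-\langle x''+\gamma x',x-\bar x\rangle-\langle V_\lambda,\rho-wA\bar x\rangle, \tag{3.2}$$
$$E_{\bar z}'\le k\,wG_{\bar z}(x)-\xi\|z'\|^2+q\langle wA\bar x,V_\lambda\rangle. \tag{3.3}$$

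*Proof.* Convexity gives $G_{\bar z}(x)\le\langle\nabla G_{\bar z}(x),x-\bar x\rangle$. By (2.2), $w\nabla G_{\bar z}(x)=-x''-\gamma x'-wA^*V_\lambda$, and (3.2) follows. Next,
$$V'=-\xi z'+\big(-w\nabla G_{\bar z}(x)-wA^*V_\lambda,\ wAV_x+qwA\bar x\big).$$
The terms $A^*V_\lambda$ and $AV_x$ cancel in $\langle V,V'\rangle$. Hence
$$E_{\bar z}'=(q+k)wG_{\bar z}(x)-qw\langle\nabla G_{\bar z}(x),x-\bar x\rangle-\xi\|z'\|^2+q\langle wA\bar x,V_\lambda\rangle,$$
and convexity yields (3.3). ∎

In particular, $E'\le kP-\xi\|z'\|^2\le k_+E$. To exploit the dissipation, define
$$Y'=\|z'\|^2-c_0Y,\qquad Y(s_0)=Y_0:=E(s_0)+\|\rho(s_0)\|^2,\qquad W:=E+\xi Y .$$
If $Y_0=0$, then $E\equiv0$ and the solution is stationary. We therefore assume $Y_0>0$.

By (2.3),
$$(\rho-\lambda')'=k(\rho-\lambda')+(k+\gamma)\lambda' .$$
Variation of constants, (3.1) and the Cauchy–Schwarz inequality give
$$\|\rho-\lambda'\|^2\le CY. \tag{3.4}$$

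The next lemma bounds the velocity and the gap at each instant in terms of the recent dissipation. The idea of centering an energy at the terminal point is taken from the analysis of gradient norm minimization in [13].

**Lemma 3.2.** *For $s\ge s_0+2$,*
$$\|z'(s)\|^2+\|\rho(s)\|^2\le CY(s),\qquad P(s)\le C\sqrt{Y(s)W(s)} .$$

*Proof.* First let $s\ge s_0+1$. Put $I=[s-1,s]$ and $\bar z=z(s)$. On $I$ we have $Y\le e^{c_0}Y(s)$ and $\|wA\bar x\|\le\|\rho(s)\|$. The definition of $Y$ and (3.4) give
$$\sup_I\|z-\bar z\|^2+\int_I\big(\|z'\|^2+\|\rho\|^2+Q_{\bar z}\big)\le CY(s).$$

Set $X=Y(s)+\sqrt{Y(s)}\,\|\rho(s)\|$. Multiply (3.2) by the probability density $\varpi(\sigma)=6(s-\sigma)(\sigma-s+1)$ on $I$ and integrate the term containing $x''$ by parts. This gives $\int_I\varpi E_{\bar z}\le CX$. So $E_{\bar z}(\sigma)\le CX$ for some $\sigma\in I$. By (3.3),
$$E_{\bar z}'\le kE_{\bar z}+CQ_{\bar z}+q\|\rho(s)\|\,\|V_\lambda\|\quad\text{on } I .$$
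Integrating from $\sigma$ to $s$ with an integrating factor, we obtain
$$\tfrac12\|z'(s)\|^2=E_{\bar z}(s)\le CX\le CY(s)+C\sqrt{Y(s)}\,\|z'(s)\|,$$
where the last step uses (3.4). This proves the first estimate for all $s\ge s_0+1$.

Now let $s\ge s_0+2$ and $X_1=\sqrt{Y(s)W(s)}$. On $I$ we have $\|z'\|+\|\rho\|\le C\sqrt{Y(s)}$ and $\|z\|\le C\sqrt{W(s)}$. The same averaging of (3.2), now with $\bar z=0$, gives a point $\sigma\in I$ with $P(\sigma)\le CX_1$. The oscillation on $I$ of
$$Q=\tfrac12\|z'\|^2+q\langle z,z'\rangle+\tfrac{q\gamma}2\|z\|^2$$
is at most $CX_1$. Since $(P+Q)'\le kP$, it follows that $P(\tilde\sigma)\le CX_1+C\int_\sigma^{\tilde\sigma}P$ for $\tilde\sigma\in[\sigma,s]$. Grönwall's lemma gives the second estimate. ∎

### 3.2 Rates for the primal-dual gap, the feasibility measure and the objective value

**Theorem 3.3.** *Let Assumption 1 hold, let $(x,\lambda)$ solve (2.1), and let $(x_*,\lambda_*)\in\mathbb S$.*

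(i) *With $\Theta(t):=CY_0e^{C\Sigma(t)}$, for every $t\ge t_0$,*
$$\mathcal L(x(t),\lambda_*)-\mathcal L(x_*,\lambda(t))\le\frac{\Theta(t)}{t^2\delta(t)},\qquad\|Ax(t)-b\|\le\frac{\sqrt{\Theta(t)}}{t^2\delta(t)},$$
$$|f(x(t))-f_*|\le\frac{\Theta(t)+\|\lambda_*\|\sqrt{\Theta(t)}}{t^2\delta(t)},$$
$$\|(x(t),\lambda(t))-(x_*,\lambda_*)\|+t\|(\dot x(t),\dot\lambda(t))\|\le\sqrt{\Theta(t)} .$$

(ii) *If $\sum d_j^2<\infty$, the first three quantities are $o(1/(t^2\delta(t)))$ and the velocity is $o(1/t)$. Moreover, $\|(x(t),\lambda(t))-(x_*,\lambda_*)\|$ has a finite limit.*

*Proof.* (i) By (3.3),
$$W'\le k_+P-c_0\xi Y\le k_+W .$$
For $s\ge s_0+2$, Lemma 3.2 shows that $W$ is comparable to $\|z\|^2+Y$. It also shows that $Y$ and $\|z\|^2+Y$ have bounded logarithmic derivatives. So on $[j,j+1]$, with $j\ge\max\{j_0,s_0+2\}$, the functions $Y$ and $W$ are comparable to their values at $j$. The bound on $P$ and Young's inequality now give
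$$W(j+1)-W(j)\le Cd_j\sqrt{Y(j)W(j)}-2cY(j)\le Cd_j^2\,W(j)-cY(j). \tag{3.5}$$
Iterate this, and use $W'\le k_+W$ on the remaining intervals of bounded length. We get $W\le CY_0e^{C\Sigma}$.

By (3.4), $P+\|z\|^2+\|z'\|^2+\|\rho\|^2\le CW$. This proves the bounds on the gap, the feasibility measure, the trajectory and the velocity. The bound on the objective follows because $f(x(t))-f_*$ differs from the gap by $\langle\lambda_*,Ax(t)-b\rangle$.

(ii) Now $W$ is bounded, so (3.5) gives $\sum Y(j)<\infty$. Hence $Y\to0$, and $z'$, $\rho$ and $P$ tend to zero by Lemma 3.2. These are the stated rates.

Furthermore, $\sum d_j\sqrt{Y(j)}<\infty$, so $\int k_+P<\infty$. Since $E\ge0$ and $E'\le k_+P$, the energy $E$ converges. Finally, $E-\frac{q\gamma}2\|z\|^2\to0$. ∎

## 4 Weak convergence of the trajectory

**Theorem 4.1.** *Let Assumption 1 hold, let $\sum d_j^2<\infty$, and let $\nabla f$ be Lipschitz. Then every solution of (2.1) converges weakly to a point of $\mathbb S$. For every $(x_*,\lambda_*)\in\mathbb S$,*
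$$\|\nabla f(x(t))-\nabla f(x_*)\|+\|A^*(\lambda(t)-\lambda_*)\|=o\Big(\frac1{t\sqrt{\delta(t)}}\Big).$$

*Proof.* Since $F\ge0$ has a Lipschitz gradient, $\|\nabla F(x)\|^2$ is at most a multiple of $F(x)=o(1/w)$. Together with $Ax=o(1/w)$, this gives the rate for $\nabla f$.

As in [8, Lemma 2.3], we read (2.2) as a linear equation for $A^*\lambda$. The function $X=\sqrt w\,(A^*\lambda+x'/w)$ satisfies
$$X'=\frac{k-q}2X-\sqrt w\,\nabla F(x)-\frac{(\gamma+k)x'}{\sqrt w}=\frac{k-q}2X+o(1).$$
By (3.1) and Lemma A.1, $X\to0$. This gives the rate for $A^*\lambda$.

Consequently the maximally monotone operator $(x,\lambda)\mapsto(\nabla f(x)+A^*\lambda,\ b-Ax)$ tends to zero strongly along the trajectory of (2.1). Its graph is sequentially weak–strong closed, so every weak sequential cluster point lies in $\mathbb S$. Theorem 3.3(ii) and Lemma A.2 complete the proof. ∎

## 5 Divergence when the violations are not square summable

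For the converse we need more regularity of $\delta$.

> **Assumption 2.** Assumption 1 holds and $\delta\in C^4$. For $i=2,3,4$, the function $t^i|\delta^{(i)}(t)|/\delta(t)$ is bounded by a power of $\log t$ as $t\to\infty$.

**Theorem 5.1.** *Let Assumption 2 hold and let $\sum d_j^2=\infty$. There exist a problem (1.1) on separable Hilbert spaces, with $\nabla f$ Lipschitz and $(0,0)\in\mathbb S$, a solution of (2.1), and a constant $c>0$ with the following properties.*

(i) *For all large $t$ we have $\|\lambda(t)\|\ge e^{c\Sigma(t)}$.*

(ii) *Along a sequence of times tending to infinity,*
$$\min\Big\{t^2\delta(t)\big(f(x(t))-f_*\big),\ \ t^2\delta(t)\|Ax(t)-b\|,\ \ t\|\dot\lambda(t)\|\Big\}\ge e^{c\Sigma(t)} .$$
*If $\liminf d_j>0$, this holds for all large $t$.*

Since $\lambda_*=0$, the primal-dual gap in this example equals $f(x(t))-f_*$. Theorems 3.3, 4.1 and 5.1 therefore combine as follows.

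**Corollary 5.2.** *Let Assumption 2 hold. Each of the following properties holds for all solutions of (2.1), on all problems (1.1) with Lipschitz gradient, if and only if $\sum d_j^2<\infty$:*

- *boundedness of the trajectory;*
- *weak convergence to a point of $\mathbb S$;*
- *the rate $\mathcal O(1/t)$ for the velocity;*
- *the rate $\mathcal O(1/(t^2\delta(t)))$ for any one of the gap, the feasibility measure and the objective error.*

We prove Theorem 5.1 by prescribing the trajectory first and then recovering $f$, a method familiar from [11, 14]. The multiplier will spiral through new orthogonal directions, in the spirit of Baillon's example [4].

Equation (2.3) explains the growth. It reads $(\lambda'+\gamma\lambda-\rho)'=-k\rho$. A residual $\rho$ that points against the multiplier thus pushes the multiplier outward whenever $k>0$. We switch on such a residual during the violations. The switching by itself is incompatible with convexity of $f$, and we compensate for it with a rapidly turning primal component in $\ker A$.

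Throughout this section $\varepsilon>0$ is a sufficiently small fixed number. The constants $c,C$, including those in $\mathcal O(\cdot)$, may depend on $\beta$ but not on $\varepsilon$. "Eventually" means for all $s$ beyond a threshold that may depend on $\varepsilon$. We write $\Sigma$ for $\Sigma(e^s)$.

### 5.1 Construction of the trajectory

Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $s\ge j_0$ put $\chi(s)=\chi_0(sk(s))$. Then $k\chi\ge k_+-1/s$. By Assumption 2 there is $L\ge1$ such that
$$|k^{(i)}|+|\chi^{(i)}|\le C\Omega^i\quad(0\le i\le3),\qquad\Omega(s):=s^L .$$

Choose integers $j_0<j_1<j_2<\cdots$ with $\Sigma(e^{j_i})\ge i$. Let $\eta_j=j^{-2/3}+1/i$ if $j=j_i$ with $i\ge1$, and $\eta_j=j^{-2/3}$ otherwise. Then $\sum\eta_j^2<\infty$. The angular speed and the angle of the spiral are
$$\omega(s)=\varepsilon^5\sum_{j\ge j_0}\frac{d_j+\eta_j}{\cosh\varepsilon(s-j)},\qquad\tau(s)=\int_{j_0}^s\omega .$$
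Its radius $R$, its speed $a$ and the size $h$ of the inward residual are defined by
$$a=\omega R,\qquad h=\Big(\varepsilon\chi+\frac\omega\varepsilon\Big)a,\qquad R'=kh,\qquad R(j_0)=1 .$$

**Lemma 5.3.** *For $s\ge j_0$ and $i=1,2,3$,*
$$\tfrac12\varepsilon^5s^{-2/3}\le\omega\le\varepsilon^2,\qquad|\omega^{(i)}|\le C\varepsilon\omega,\qquad\frac{a^2}{\varepsilon R}\le h\le2\varepsilon a, \tag{5.1}$$
$$|R'|\le C\varepsilon\omega R,\quad|a'|\le C\varepsilon a,\quad|a^{(i)}|\le C\Omega^{i-1}a,\quad|h^{(i)}|\le C\varepsilon\Omega^ia. \tag{5.2}$$
*Moreover, $R\ge e^{\varepsilon^6\Sigma/4}$ eventually.*

*Proof.* The numbers $d_j+\eta_j$ are bounded, so $\omega\le C\varepsilon^4$. On $[j,j+1]$ we have $\omega\ge\frac12\varepsilon^5(d_j+\eta_j)$. The first three derivatives of $1/\cosh$ are bounded by $C/\cosh$. These facts give (5.1), and (5.2) follows by differentiating the definitions.

For the growth of $R$, we use $k\chi\ge k_+-1/s$ and Young's inequality:
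$$(\log R)'=\varepsilon k\chi\omega+\frac{k\omega^2}\varepsilon\ge\varepsilon k_+\omega-\frac{C\omega^2}\varepsilon-\frac1{s^2}.$$
The lower bound on $\omega$ gives $\int_{j_0}^sk_+\omega\ge\frac12\varepsilon^5\Sigma-C$. By Cauchy–Schwarz,
$$\omega^2\le C\varepsilon^9\sum_j\frac{(d_j+\eta_j)^2}{\cosh\varepsilon(s-j)} .$$
Therefore $\int_{j_0}^s\omega^2\le C\varepsilon^8\Sigma+C_\varepsilon$, where $C_\varepsilon$ accounts for the $\eta_j$ and for the indices $j>s$. Altogether,
$$\log R\ge\big(\tfrac12\varepsilon^6-C\varepsilon^7\big)\Sigma-C_\varepsilon',$$
and $\Sigma\to\infty$. ∎

We take $\varepsilon$ so small that $|a'|\le a/4$ and $|R'|\le R/4$.

Let $\mathcal H=L^2(\mathbb R)$. Fix an even, smooth, nonnegative function $\Gamma_0$, nonincreasing on $[0,\infty)$ and supported in some interval $[-l,l]$. Scale it so that $\|\Gamma_0\|=\|\Gamma_0'\|=1$. Put
$$\Gamma(\tau)=\Gamma_0(\cdot-\tau)\in\mathcal H,\qquad K(\tau)=\langle\Gamma(0),\Gamma(\tau)\rangle .$$
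Then
$$\langle\Gamma^{(i)}(\tau_1),\Gamma^{(j)}(\tau_2)\rangle=(-1)^iK^{(i+j)}(\tau_2-\tau_1). \tag{5.3}$$
The function $K$ is even, vanishes outside $[-2l,2l]$, and satisfies $K(0)=-K''(0)=1$. It is nonincreasing on $[0,\infty)$, because $\Gamma_0$ is a superposition of indicator functions of centered intervals. Fix $\tau_0>0$ with $-K''\ge\frac12$ on $[0,\tau_0]$.

The vectors $e_1(s)=\Gamma(\tau(s))$ and $e_2(s)=\Gamma'(\tau(s))$ are orthonormal, and $e_1'=\omega e_2$. Define scalar functions $\Lambda,U$ and $\mathcal H$-valued functions $\psi,\rho_0$ by
$$\Lambda'+\gamma\Lambda=R-h,\qquad\Lambda(j_0)=1/\gamma,\qquad U:=\Lambda'+q\Lambda=R-h-\xi\Lambda,$$
$$\psi'+q\psi=\Lambda\omega e_2,\qquad\rho_0'-k\rho_0=(U+h)\omega e_2+\xi q\psi,\qquad\psi(j_0)=\rho_0(j_0)=0 .$$
Finally, set
$$\lambda=\Lambda e_1-\psi,\qquad\rho=\rho_0-he_1,\qquad r=\rho/w .$$
Then $\lambda'=\Lambda'e_1+q\psi$, so that $u:=\lambda'+q\lambda=Ue_1$. Since $U'+\xi\Lambda'=kh-h'$, we get
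$$\lambda''+\gamma\lambda'=u'+\xi\lambda'=(kh-h')e_1+U\omega e_2+\xi q\psi=\rho'-k\rho. \tag{5.4}$$

We separate the switched part $\zeta:=-he_1$ by writing
$$u=u_0+\zeta,\qquad r=r_0+\zeta/w,\qquad\text{where } u_0=(U+h)e_1,\quad r_0=\rho_0/w .$$

**Lemma 5.4.** *For all $s\ge j_0$ we have $\Lambda=R/\gamma+\mathcal O(\varepsilon a)>0$ and $U=qR/\gamma+\mathcal O(\varepsilon a)>0$. Eventually, the following statements hold.*

(i) *We have $\|\psi\|+\|\rho_0\|\le Ca$, $\ \|\lambda\|\ge cR$, $\ \|\lambda'\|\ge ca$ and $\|\rho\|\ge ca$.*

(ii) *For a scalar function $g_1$ with $c\le g_1\le C$,*
$$u_0'=\tfrac q\gamma ae_2+\mathcal O(\varepsilon a),\qquad wr_0'=-g_1ae_2+\mathcal O(\varepsilon a).$$

(iii) *We have $|\langle\rho_0(s),e_1(s)\rangle|\le Ca\omega$, and $\langle\rho_0(s),e_1(\tilde s)\rangle\ge0$ for every $\tilde s\ge s$.*

*Proof.* We apply Lemma A.1 repeatedly. The function $X=\Lambda-R/\gamma$ satisfies $X'+\gamma X=\mathcal O(\varepsilon a)$ and $X(j_0)=0$. This gives the claims on $\Lambda$ and $U$. It also gives $\Lambda'=\mathcal O(\varepsilon a)$ and $(U+h)'=R'-\xi\Lambda'=\mathcal O(\varepsilon a)$. The formula for $u_0'$ follows.

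Since $(ae_2)'=\mathcal O(\varepsilon a)$, the function $X=\psi-ae_2/(q\gamma)$ satisfies $X'+qX=\mathcal O(\varepsilon a)$. Hence, eventually,
$$\psi=\frac{ae_2}{q\gamma}+\mathcal O(\varepsilon a),\qquad\rho_0'-k\rho_0=ae_2+\mathcal O(\varepsilon a).$$
Let $g'=kg+1$ with $g(j_0)=0$. Eventually $c\le g\le C$, and the same argument gives $\rho_0=g\,ae_2+\mathcal O(\varepsilon a)$. Statement (i) follows from these expansions.

Next,
$$wr_0'=\rho_0'-k\rho_0-q\rho_0=-g_1ae_2+\mathcal O(\varepsilon a),\qquad g_1:=qg-1 .$$
We have $g_1'=kg_1+k+q\ge kg_1+2$ and $g_1(j_0)=-1$. So $g_1\ge2g-\exp\int_{j_0}^sk\ge c$ eventually. This proves (ii).

For (iii), we compute
$$\langle\psi,e_1\rangle'+q\langle\psi,e_1\rangle=\omega\langle\psi,e_2\rangle,$$
$$\langle\rho_0,e_1\rangle'-k\langle\rho_0,e_1\rangle=\xi q\langle\psi,e_1\rangle+\omega\langle\rho_0,e_2\rangle .$$
These show in turn that $\langle\psi,e_1\rangle$ and $\langle\rho_0,e_1\rangle$ are eventually $\mathcal O(a\omega)$. Finally, $\psi(s)$ and $\rho_0(s)$ are integrals of the vectors $e_2(\sigma)$, $\sigma\le s$, with nonnegative weights. By (5.3), $\langle e_2(\sigma),e_1(\tilde s)\rangle=-K'(\tau(\tilde s)-\tau(\sigma))\ge0$. ∎

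It remains to define $A$ and the primal trajectory. Let $\mu:\mathbb R\to(0,\infty)$ be the continuous nonincreasing function that is constant on $(-\infty,0]$ and satisfies $\mu(\tau(s))=w(s)^{-3/4}$. Set
$$\mathcal X=\mathcal H\times\mathcal H,\qquad\mathcal Y=\mathcal H,\qquad A(y,v)=\mu v,\qquad b=0 .$$
The function $r(s)$ is supported in $[-l,\tau(s)+l]$, so we may define
$$x=(y,v),\qquad v=\frac r\mu,\qquad y=\sqrt\varepsilon\,\frac a\Omega\,\Gamma(\varphi),\qquad\varphi(s)=\int_{j_0}^s\Omega .$$
Then $wAx=\rho$, and (5.4) is equation (2.3).

We seek $F$ in the form $\Phi+\frac{q\beta}2\|A\cdot\|^2$ with $\Phi$ convex. Equation (2.2) holds exactly when $\nabla\Phi(x(s))=p(s)$, where
$$p=(p_y,\ p_v-\mu u),\qquad p_y=-\frac{y''+\gamma y'}w,\qquad p_v=-\frac{v''+\gamma v'}w-q\beta\mu r .$$

### 5.2 The interpolation inequalities

Fix large times $s<\tilde s$ and write $\Delta X=X(\tilde s)-X(s)$. For $C^1$ curves $Z,X$ define
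$$B^+(Z,X)=\int_s^{\tilde s}\langle Z-Z(s),X'\rangle=\int_s^{\tilde s}\langle Z',X(\tilde s)-X\rangle,$$
$$B^-(Z,X)=\int_s^{\tilde s}\langle Z(\tilde s)-Z,X'\rangle .$$
If $Z=\nabla\Phi(X)$, these are the two Bregman divergences between $X(s)$ and $X(\tilde s)$. Equivalently, $B^+$ and $B^-$ are the integrals of $\langle Z'(\sigma),X'(\tilde\sigma)\rangle$ over the halves $\sigma<\tilde\sigma$ and $\sigma>\tilde\sigma$ of the square $[s,\tilde s]^2$. In particular,
$$B^+(Z,X)+B^-(Z,X)=\langle\Delta Z,\Delta X\rangle. \tag{5.5}$$
By bilinearity,
$$B^\pm(p,x)=B^\pm(-u,r)+B^\pm(p_y,y)+B^\pm(p_v,v). \tag{5.6}$$

We estimate the three terms using
$$N=\frac{a(s)^2}{w(s)},\qquad m=\min\{1,\tilde s-s\},\qquad M=\min\{1,\Omega(s)(\tilde s-s)\}\ge m .$$
For $\sigma\ge s$ we have $a(\sigma)\le a(s)e^{(\sigma-s)/4}$ and $w(\sigma)\ge w(s)e^{2(\sigma-s)}$. These two bounds are used throughout.

**Lemma 5.5.** *Eventually in $s$, and for all $\tilde s>s$,*
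$$B^\pm(-u,r)\ge N(cm^2-C\varepsilon^2M^2).$$

*Proof.* By Lemma 5.4(ii), the quantity $\langle u_0'(\sigma),-r_0'(\tilde\sigma)\rangle$ has absolute value at most $Ca(\sigma)a(\tilde\sigma)/w(\tilde\sigma)$. By (5.3) and the choice of $\tau_0$,
$$\langle u_0'(\sigma),-r_0'(\tilde\sigma)\rangle\ge c\,\frac{a(\sigma)a(\tilde\sigma)}{w(\tilde\sigma)}\qquad\text{if }|\tau(\sigma)-\tau(\tilde\sigma)|\le\tau_0. \tag{5.7}$$

• *The term $B^+$.* Since $\omega\le\varepsilon^2$, inequality (5.7) applies when $s\le\sigma\le\tilde\sigma\le s+\tau_0\varepsilon^{-2}$. The rest of the triangle is nonempty only if $m=1$, and it contributes $\mathcal O(\varepsilon N)$. Hence
$$cNm^2\le B^+(-u_0,r_0)\le CN .$$

We have $\|\zeta\|\le2\varepsilon a$ and $\|\zeta'\|\le C\varepsilon\Omega a$. Put $\hat\zeta=\zeta-\zeta(s)$. For $\sigma\in[s,\tilde s]$,
$$\|\hat\zeta(\sigma)\|\le C\varepsilon Ma(s)e^{(\sigma-s)/4},\qquad\Big\|\frac\zeta w(\tilde s)-\frac\zeta w(\sigma)\Big\|\le C\varepsilon M\frac{a(\sigma)}{w(\sigma)} .$$
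The two expressions for $B^+$ therefore give
$$|B^+(\zeta,r_0)|+|B^+(u_0,\zeta/w)|\le C\varepsilon NmM .$$
Integration by parts gives
$$B^+(\zeta,\zeta/w)=\frac{\|\hat\zeta(\tilde s)\|^2}{2w(\tilde s)}+\int_s^{\tilde s}\Big(\langle\hat\zeta,\zeta\rangle-\frac12\|\hat\zeta\|^2\Big)\Big(\frac1w\Big)'=\mathcal O(\varepsilon^2NM^2).$$
Young's inequality yields the claim for $B^+$. We have also shown that $|B^+(-u,r)|\le CN$.

• *The term $B^-$ when $\tilde s-s\le1$.* By (5.7), $B^-(-u_0,r_0)\ge cNm^2$. By (5.5) and the preceding bounds, the terms containing $\zeta$ are $\mathcal O(\varepsilon NmM+\varepsilon^2NM^2)$. We conclude as before.

• *The term $B^-$ when $\tilde s-s>1$ and $\Delta\tau\le\tau_0$.* Put
$$J=\frac{a(s)}{w(s)}\int_s^{\tilde s}a\ \ge\ cN .$$
Inequality (5.7) holds on the whole square. Keeping only $\tilde\sigma\le s+1$, we get $B^-(-u_0,r_0)\ge cJ$. Moreover,
$$\|\Delta u_0\|+\frac{\|\Delta\zeta\|}\varepsilon\le C\int_s^{\tilde s}a,\qquad\|\Delta r_0\|+\frac{\|\Delta(\zeta/w)\|}\varepsilon\le C\frac{a(s)}{w(s)} .$$
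By (5.5), the terms containing $\zeta$ are $\mathcal O(\varepsilon J)$. Thus $B^-(-u,r)\ge cN$.

• *The term $B^-$ when $\Delta\tau>\tau_0$.* Here $\tilde s-s>1$ and $\|\Delta u\|\,\|r(\tilde s)\|\le CN$. So (5.5) gives
$$B^-(-u,r)\ge\frac{\langle\Delta u,\rho(s)\rangle}{w(s)}-CN .$$
By Lemma 5.4(iii),
$$\langle\Delta u,\rho(s)\rangle\ge h(s)\big(U(s)-U(\tilde s)K(\Delta\tau)\big)-Ca(s)^2 .$$
If $\Delta\tau\ge2l$, then $K(\Delta\tau)=0$. Otherwise (5.2) and Lemma 5.4 give $U(\tilde s)\le(1+C\varepsilon)U(s)$, while $K(\Delta\tau)\le K(\tau_0)<1$. In both cases the bracket is at least $cR(s)$. Since $hR\ge a^2/\varepsilon$, we obtain
$$B^-(-u,r)\ge(c/\varepsilon-C)N\ge N .\qquad∎$$

The component $y$ compensates for the defect $C\varepsilon^2M^2$.

**Lemma 5.6.** *Eventually in $s$, and for all $\tilde s>s$,*
$$B^\pm(p_y,y)\ge\varepsilon N(cM^2-Cm^2).$$

*Proof.* By (5.2),
$$y^{(i)}=\sqrt\varepsilon\,a\,\Omega^{i-1}\big(\Gamma^{(i)}(\varphi)+\mathcal O(1/\Omega)\big)\qquad(0\le i\le3),$$
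$$p_y^{(i)}=-\sqrt\varepsilon\,\frac aw\,\Omega^{i+1}\big(\Gamma^{(i+2)}(\varphi)+\mathcal O(1/\Omega)\big)\qquad(i=0,1).$$

Suppose first that $\Delta\varphi\le2l$. Then $a$, $w$ and $\Omega$ are constant on $[s,\tilde s]$ up to factors $1+\mathcal O(1/\Omega(s))$. Change variables to $\varphi$ in the double integral and use (5.3). This gives
$$B^\pm(p_y,y)=\varepsilon N\int_0^{\Delta\varphi}\!\!\int_0^{\varphi_2}\Big(K^{(4)}(\varphi_2-\varphi_1)+\mathcal O\big(1/\Omega(s)\big)\Big)\,d\varphi_1\,d\varphi_2 .$$
The integral of $K^{(4)}$ equals
$$1+K''(\Delta\varphi)=\tfrac12\|\Gamma'(\Delta\varphi)-\Gamma'(0)\|^2\ge c(\Delta\varphi)^2 .$$
Since $\Delta\varphi\ge M$, the claim follows for large $s$.

Suppose now that $\Delta\varphi>2l$. The supports at the times $s$ and $\tilde s$ are then disjoint, so
$$B^+(p_y,y)=\langle p_y,y\rangle(s)+\int_s^{\tilde s}\langle p_y,y'\rangle,\qquad B^-(p_y,y)=\langle p_y,y\rangle(\tilde s)-\int_s^{\tilde s}\langle p_y,y'\rangle .$$
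Since $\langle\Gamma'',\Gamma\rangle=-1$ and $\langle\Gamma'',\Gamma'\rangle=0$, eventually
$$\langle p_y,y\rangle\ge\frac{\varepsilon a^2}{2w},\qquad|\langle p_y,y'\rangle|\le\frac{C\varepsilon a^2}w .$$
Also $a(\tilde s)^2/w(\tilde s)\ge N(1-Cm)$. Hence
$$B^\pm(p_y,y)\ge\varepsilon N\big(\tfrac12-Cm\big)\ge\varepsilon N\big(\tfrac14-C^2m^2\big).\qquad∎$$

**Lemma 5.7.** *Eventually $\|v\|+\|v'\|\le2aw^{-1/5}$ and $\|p\|\le Rw^{-2/3}$. As $s\to\infty$, uniformly in $\tilde s>s$,*
$$|B^\pm(p_v,v)|+\|\Delta p\|^2=o(Nm^2).$$

*Proof.* By (5.1), near time $s$ the angle $\tau$ changes by $l$ within time $C_\varepsilon s^{2/3}$. Since $2\le w'/w\le C$, it follows that
$$\mu(\tau(s)\pm l)=w(s)^{-3/4+o(1)} .$$
Note also that $\Omega=w^{o(1)}$.

Differentiating the equations for $\Lambda,\psi,\rho_0$ and using Lemmas 5.3 and 5.4 gives $\|r^{(i)}\|\le C\Omega^3a/w$ for $0\le i\le3$. These functions vanish to the right of $\tau(s)+l$. Hence, eventually,
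$$\|v^{(i)}\|\le aw^{-1/5}\quad(0\le i\le3),\qquad\|p_v\|+\|p_v'\|\le C\Omega^3a/w .$$
Consequently
$$|B^\pm(p_v,v)|\le\int_s^{\tilde s}\|p_v'\|\int_s^{\tilde s}\|v'\|\le C\,\Omega(s)^3w(s)^{-1/5}Nm^2 .$$

The functions $u$ and $u'$ vanish to the left of $\tau(s)-l$, and $\|u\|\le CR$, $\|u'\|\le C\Omega a$. Together with the bounds on $p_y$ and $p_v$, this gives $\|p\|\le Rw^{-2/3}$ and $\|p'\|\le aw^{-2/3}$ eventually. Thus $\|\Delta p\|^2\le Cw(s)^{-1/3}Nm^2$. ∎

### 5.3 Proof of Theorem 5.1

Add the estimates of Lemmas 5.5–5.7 in (5.6). If $\varepsilon$ is small enough, there is $s_1$ such that
$$B^\pm(p,x)\ge cNm^2\ge\tfrac12\|p(\tilde s)-p(s)\|^2\qquad\forall\,\tilde s>s\ge s_1. \tag{5.8}$$

Put $\phi(s)=-\int_s^\infty\langle p,x'\rangle$. The integral converges, because eventually $\|x\|+\|x'\|\le CR$, while $R^2w^{-2/3}$ decays exponentially. Then
$$B^+(p,x)=\phi(\tilde s)-\phi(s)-\langle p(s),x(\tilde s)-x(s)\rangle,$$
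$$B^-(p,x)=\phi(s)-\phi(\tilde s)-\langle p(\tilde s),x(s)-x(\tilde s)\rangle .$$

Let $\tilde s\to\infty$. The quantities $\phi(\tilde s)$, $p(\tilde s)$, $v(\tilde s)$ and $\langle p(\tilde s),x(\tilde s)\rangle$ tend to zero. Moreover $y(\tilde s)\perp p_y(s)$ for large $\tilde s$. So (5.8) yields
$$\min\big\{\phi(s),\ \langle p(s),x(s)\rangle-\phi(s)\big\}\ge cN\ge\tfrac12\|p(s)\|^2. \tag{5.9}$$

By the strict positivity in (5.8) and (5.9), the points $x(s)$, $s\ge s_1$, are distinct and nonzero. Assign to $x(s)$ the value $\phi(s)$ and the gradient $p(s)$. Assign to the origin the value $0$ and the gradient $0$. Inequalities (5.8) and (5.9) are exactly the hypotheses of Theorem 1.1 for these data.

Let $\Phi$ be the resulting convex function and set $f=\theta\Phi$. Then $\nabla f$ is Lipschitz and $\nabla f(0)=0$. Hence $(0,0)\in\mathbb S$ and $f_*=0$. By construction, $(x,\lambda)$ satisfies (2.2) and (2.3) for $s\ge s_1$. By Section 2.1 it extends to a solution of (2.1) on $[t_0,\infty)$.

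By (5.9) and Lemma 5.4(i), eventually
$$\|\lambda\|\ge cR,\qquad t^2\delta\,(f(x)-f_*)=w\phi\ge ca^2,$$
$$t^2\delta\,\|Ax\|=q\|\rho\|\ge ca,\qquad t\|\dot\lambda\|=\|\lambda'\|\ge ca .$$
Lemma 5.3 now gives (i).

At $s=j_i$ we have $\omega\ge\varepsilon^5/i$ and $\Sigma\ge i$. So $a=\omega R\ge e^{\varepsilon^6\Sigma/5}$ there, for large $i$. If $\liminf d_j>0$, then $\omega$ is bounded away from zero, and this bound holds for all large $s$. Thus (i) and (ii) hold with the constant $\varepsilon^6/6$ in the exponent. ∎

**Remark 5.8.** The result has the following limits.

- The example is infinite-dimensional and $A$ does not have closed range. We do not claim that $\sum d_j^2<\infty$ is necessary for finite-dimensional problems.
- The exponents $C\Sigma$ and $c\Sigma$ in Theorems 3.3 and 5.1 agree only up to a constant factor.
- The boundary cases $\theta=1/(\alpha-1)$ and $n=1/\theta-2$ are not covered.

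## 6 Examples

We take $\alpha=8$ and $\theta=1/6$, as in the experiments of [9]. Condition (1.2) then reads $t\dot\delta/\delta\le4$, and $\delta(t)=t^3$ is admissible. All three examples satisfy Assumption 2.

**Example 6.1.** For $t\ge e^2$ let
$$\delta(t)=t^3\exp\frac{\sin(\log^2t)}{\log t}.$$
This function is increasing and $\delta(t)/t^3\to1$. Here $k(s)=2\cos(s^2)-1-s^{-2}\sin(s^2)$, so $d_j\to\frac{\sqrt3}\pi-\frac13>0$. By Theorem 5.1, there are a problem with Lipschitz gradient, a solution and a constant $c>0$ such that
$$\|\lambda(t)\|\ge t^c,\qquad\|Ax(t)-b\|\ge t^{-5+c}$$
for all large $t$. On the same problem, with $\delta(t)=t^3$, every solution converges weakly and $\|Ax(t)-b\|=o(t^{-5})$.

**Example 6.2.** For $\kappa>0$ and $t\ge e$, define $\delta$ by
$$\frac{t\dot\delta(t)}{\delta(t)}=3+\big(1+(\log t)^{-\kappa}\big)\cos(2\pi\log t).$$
Condition (1.2) fails near every time $e^j$. In logarithmic time, the violation has height of order $j^{-\kappa}$ and width of order $j^{-\kappa/2}$. So $d_j$ is of order $j^{-3\kappa/2}$.

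Direct integration of the energy inequality gives boundedness for $\kappa>2/3$. By Corollary 5.2 the exact range is $\kappa>1/3$. At $\kappa=1/3$ the worst-case growth of the multiplier lies between two positive powers of $\log t$.

**Example 6.3.** Let $\nu\ge0$ be smooth and supported in $(0,1)$, with $\max\nu>4$. Define $\delta$ by $t\dot\delta/\delta=\sum_i\nu(\log t-n_i)$, where the $n_i$ are integers with $n_{i+1}-n_i\to\infty$. Then $\sum d_j^2=\infty$. By spacing the $n_i$ widely, we can make $\delta$ tend to infinity as slowly as we wish. Thus unbounded trajectories occur for nondecreasing rescalings of arbitrarily slow growth.

## A Appendix

**Lemma A.1.** *Let $\kappa$ be continuous, with $\int_\sigma^s\kappa\le C_1-c_1(s-\sigma)$ for $s\ge\sigma\ge\bar s$, where $c_1>0$. Let $H>0$ be continuously differentiable with $H'\ge-\frac{c_1}2H$. Suppose that a $C^1$ curve $X$ in a Hilbert space satisfies $\|X'-\kappa X\|\le H$ on $[\bar s,\infty)$. Then*
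$$\|X(s)\|\le e^{C_1}\Big(\frac2{c_1}+e^{-c_1(s-\bar s)/2}\,\frac{\|X(\bar s)\|}{H(\bar s)}\Big)H(s)\qquad\forall s\ge\bar s .$$

*Proof.* Variation of constants gives
$$\|X(s)\|\le e^{C_1}\Big(e^{-c_1(s-\bar s)}\|X(\bar s)\|+\int_{\bar s}^se^{-c_1(s-\sigma)}H(\sigma)\,d\sigma\Big).$$
Now use $H(\sigma)\le e^{c_1(s-\sigma)/2}H(s)$ for $\bar s\le\sigma\le s$. ∎

**Lemma A.2** (Opial [10]). *Let $S$ be a nonempty subset of a Hilbert space and let $z$ be a curve in that space. Suppose that $\|z(t)-z_*\|$ converges as $t\to\infty$ for every $z_*\in S$, and that every weak sequential cluster point of $z(t)$ as $t\to\infty$ lies in $S$. Then $z(t)$ converges weakly to a point of $S$.*
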